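# Turnpike and dissipativity in input-constrained stochastic linear-quadratic optimal control: an exact moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the strict mean-square dissipativity of discrete-time stochastic linear-quadratic problems to hard convex input constraints and to additional convex costs of at most quadratic growth, and we determine exactly which i.i.d. noises are allowed. We assume stabilizability, detectability, and a steady state with interior input. We also assume that the unconstrained input directions control all exponentially unstable modes, and that the input has a bounded effect on the unit-circle modes which these directions do not control. Then strict dissipativity, dissipativity, and four turnpike properties of near-stationary trajectories are all equivalent to one condition: in each Jordan block of size $d$ of these unit-circle modes, the $j$th noise coordinate has a finite moment of order $(2d+2)/j$. Without constraints the condition is void. For a saturated integrator it requires a finite fourth moment.

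## 1. Introduction

An optimal control problem (OCP) has the turnpike property if its good trajectories leave a neighborhood of a distinguished solution only a bounded number of times, however long the horizon is. For deterministic problems this is closely tied to a strict form of Willems' dissipativity [21]. See [7] for converse theorems and [6] for linear-quadratic problems with constraints.

For stochastic problems, Gros and Zanon [5] defined dissipativity on probability measures. Schießl, Ou, Faulwasser, Baumann, and Grüne [17] introduced a mean-square notion which also controls sample paths. Their main result [17, Theorem 3.11] states that the unconstrained generalized linear-quadratic OCP is strictly dissipative at a stationary process. It requires stabilizability, detectability, a steady state of the mean dynamics, and noise of finite variance. They ask whether this extends to constraints or economic costs, and whether the turnpike property conversely implies dissipativity.

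The subsequent papers [16, 18] derive turnpike properties and guarantees for predictive control of nonlinear constrained systems, with dissipativity as a hypothesis. The instances listed in [18] are the class from [17] and one nonlinear example. Turnpike theorems for continuous-time stochastic linear-quadratic problems [2, 9, 10, 20] rest on Riccati equations, which are not available under hard constraints. To our knowledge, mean-square dissipativity has not been characterized for input-constrained problems.

We give such a characterization for linear systems with additive i.i.d. noise. Our standing hypotheses (Assumption 2.2) comprise those of [17], an interior steady-state input, and two conditions linking the input set to the spectrum. These two conditions hold in particular for:

- unconstrained inputs;
- arbitrary closed convex input sets, if the system matrix is Schur stable;
- compact convex input sets, if its spectral radius is at most one.

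Under these hypotheses, strict dissipativity holds if and only if the noise satisfies the explicit moment condition (M) of Section 2.2 (Theorem 3.11). The same condition is equivalent to the turnpike property of near-stationary trajectories, whether measured in mean square, in probability, in distribution, or in expectation (Theorem 4.3). This answers both questions for the present class. Without constraints we recover the dissipativity statement of [17], though not its closed formulas. With constraints, an optimal stationary process may exist while dissipativity fails.

The main difficulty is that the relative value function can grow faster than quadratically. We must show that it is integrable under the invariant law of the optimal feedback, which is not known explicitly. We do so by comparing the optimal trajectory with its own mean.

Several tools are borrowed. The quadratic modification of the cost is from [6], the storage function is built from Willems' available storage [21], and the use of uniform convexity for turnpikes is classical in stochastic growth theory [1]. We also use the vanishing discount method [8], state-dependent drift inequalities [14], and the idea of deducing moment bounds and value estimates from a noise-free model [4, 13]. The loss of one moment between noise and stationary state is familiar from queues [11]. Stabilization by bounded inputs is studied in [22] and, with noise, in [15, 19]. It is only an auxiliary step here, for which we use Korobov's controllability function [12].

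Section 2 contains the setting and a deterministic estimate. Section 3 proves the dissipativity theorem. Section 4 treats turnpike properties, and Section 5 the optimality of the stationary pair. Examples follow in Section 6 and open questions in Section 7.

**Notation:** $|\cdot|$ is the Euclidean norm and $|x|_Q^2=x^*Qx$. The letters $c,C$ denote positive constants that depend only on the problem data and may change from line to line. Further dependence is shown by a subscript. $\mathcal K_\infty$ is the set of continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$.

## 2. Setting and preliminary results

### 2.1. Problem formulation

Let $(\mathcal F_k)_{k\in\mathbb N_0}$ be a filtration such that $\mathcal F_0$ carries a uniformly distributed random variable. Let $W(k)$ be i.i.d. square-integrable random vectors with mean $\mu_W$, where $W(k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. For a closed convex set $\mathbb U\subseteq\mathbb R^l$, consider the system in $\mathbb R^n$
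$$X(k+1)=AX(k)+BU(k)+EW(k)+z,\qquad U(k)\in\mathbb U\ \text{ a.s.}\tag{2.1}$$
A solution $Z=(X,U)$ is *admissible* if $Z(k)\in L^2(\mathcal F_k)$ for all $k$. The stage cost is
$$\ell(X,U)=\mathbb E\big[|X|_{Q_1}^2+|U|_{R_1}^2+\varphi(X,U)\big]+\operatorname{Tr}(Q_2\operatorname{Cov}X)+\operatorname{Tr}(R_2\operatorname{Cov}U).\tag{2.2}$$
Here $Q_1,Q_2,R_2\ge0$, $R_1>0$, and $\varphi:\mathbb R^{n+l}\to\mathbb R$ is convex with $|\varphi(\zeta)|\le C(1+|\zeta|^2)$. The OCP is
$$\min_{U}\ J_N(X_0,U):=\sum_{k=0}^{N-1}\ell(X(k),U(k))\quad\text{over admissible solutions with }X(0)=X_0.\tag{2.3}$$
The problem of [17] has $\mathbb U=\mathbb R^l$ and affine $\varphi$.

**Remark 2.1.** In [17] the filtration is generated by the state. We fix one filtration so that convex combinations of admissible solutions are admissible. Our converse results only test controls that are functions of the past values $EW(i)$, with a deterministic initial state. Such controls are adapted to the state as well.

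### 2.2. Critical blocks

Let $L$ be the largest subspace with $\mathbb U+L=\mathbb U$, that is, the space of unconstrained input directions. Put $\mathcal R=\sum_{i<n}A^iBL$. Let $\mathcal N\subseteq\mathbb R^n$ be the preimage of the stable subspace of the map induced by $A$ on $\mathbb R^n/\mathcal R$. Then $\mathcal N$ is $A$-invariant and $(A|_{\mathcal N},B|_L)$ is stabilizable. The following is assumed throughout.

**Assumption 2.2.**

- **(A1)** $(A,B)$ is stabilizable and $(A,Q_1^{1/2})$ is detectable.
- **(A2)** The equation $(I-A)x^s-Bu^s=E\mu_W+z$ has a solution with $u^s\in\operatorname{int}\mathbb U$.
- **(A3)** The map induced by $A$ on $\mathbb R^n/\mathcal R$ has no eigenvalue outside the closed unit disc.
- **(A4)** The image of $B\mathbb U$ in $\mathbb R^n/\mathcal N$ is bounded.

We shift coordinates so that $(x^s,u^s)=0$ and absorb the resulting affine terms into $\varphi$. Then $0\in\operatorname{int}\mathbb U$ and
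$$X(k+1)=AX(k)+BU(k)+w(k),\qquad w(k):=E(W(k)-\mu_W).$$
We write $w$ for a generic copy of $w(k)$.

By (A3), all eigenvalues on $\mathbb R^n/\mathcal N$ have modulus one. The real Jordan form gives a surjective real-linear map $\Pi=(\Pi_b)_b:\mathbb R^n\to\prod_b\mathbb K_b^{d_b}$ with kernel $\mathcal N$ such that
$$\Pi_bA=\omega_b(I+\Lambda)\Pi_b,\qquad |\omega_b|=1,\qquad \Lambda(y_1,\dots,y_d)=(0,y_1,\dots,y_{d-1}).$$
Here $\mathbb K_b=\mathbb R$ if $\omega_b=\pm1$, and $\mathbb K_b=\mathbb C$ otherwise. We scale $\Pi$ so that $|\Pi_bx|\le|x|$, and call the indices $b$ the *critical blocks*. Define
$$\tau(y)=\max_j|y_j|^{1/j},\qquad \tau_b(x)=\tau(\Pi_bx),$$
$$\Phi(x)=1+|x|^2+\sum_b\tau_b(x)^{2d_b+1},\qquad \Gamma(x)=\sum_b\tau_b(x)^{2d_b+2}.$$
Our moment condition is $\mathbb E\Gamma(w)<\infty$, that is,
$$\mathbb E\,|(\Pi_bw)_j|^{(2d_b+2)/j}<\infty\quad\text{for all critical blocks } b \text{ and } j=1,\dots,d_b.\tag{M}$$
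It implies $\mathbb E\Phi(w)<\infty$.

**Remark 2.3.** Given (A1), if $\mathbb U=\mathbb R^l$ or if $A$ is Schur stable, then $\mathcal N=\mathbb R^n$, and (A3), (A4), and (M) hold automatically. Condition (A4) also holds if $\mathbb U$ is the sum of a subspace and a compact set. For compact $\mathbb U$, (A3) says that $A$ has spectral radius at most one, and the critical blocks are the Jordan blocks of $A$ on the unit circle.

### 2.3. Deterministic estimates

The function $\tau$ is subadditive. It satisfies $\tau(\omega_b(I+\Lambda)y)\le\tau(y)+1$ and $|y|\le C(1+\tau(y)^{d_b})$ on $\mathbb K_b^{d_b}$. Together with (A4), this gives
$$\tau_b(Ax+Bu+\xi)\le\tau_b(x)+C+\tau_b(\xi)\qquad(u\in\mathbb U-\mathbb U).\tag{2.4}$$
Since $(2d_b+1)/j>2$ for $j\le d_b$, we also have
$$\Phi(x+x')\le C\big(\Phi(x)+\Phi(x')\big),\qquad \Phi(\theta x)\le1+\theta^2\Phi(x)\quad(0\le\theta\le1).\tag{2.5}$$

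A *noise-free path* is a sequence with $x(k+1)=Ax(k)+Bu(k)$ and $u(k)\in\mathbb U-\mathbb U$. The mean of an admissible state process is such a path. So is, almost surely, the difference of two admissible state processes.

**Lemma 2.4.** *Let $x(\cdot)$ be a noise-free path, $b$ a critical block, $d=d_b$, and $y=\Pi_bx$.*

*(a) If $\mathcal I$ consists of $m\ge1$ consecutive times and $\sum_{k\in\mathcal I}|y(k)|^2\le m^{2d+1}$, then $\tau(y(k))\le Cm$ on $\mathcal I$.*

*(b) For $p\ge2$ and $N\ge1$, $\ \min\{\tau(y(0)),N\}^{pd+1}\le C_p\big(1+\sum_{k<N}|y(k)|^p\big)$.*

*(c) For $N\ge0$, $\ \Phi(x(N))\le C\big(\Phi(x(0))+\sum_{k\le N}|x(k)|^2\big)$.*

*Proof.* (a) Let $\mathcal I=\{0,\dots,m-1\}$. The case $m<d$ is trivial. Otherwise, variation of constants and (A4) give
$$\omega_b^{-k}y_d(k)=\sum_{i=0}^{d-1}\binom ki y_{d-i}(0)+O(m^d),\qquad k\in\mathcal I.$$
Hence the sum on the right has root mean square at most $Cm^d$ on $\mathcal I$.

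The Gram matrices of the functions $k\mapsto m^{-i}\binom ki$, $0\le i<d$, under the uniform distribution on $\mathcal I$ are positive definite. As $m\to\infty$, they converge to the Gram matrix of the functions $s^i/i!$ on $[0,1]$. They are therefore uniformly positive definite. Thus $m^i|y_{d-i}(0)|\le Cm^d$, which means $\tau(y(0))\le Cm$. Now apply (2.4).

(b) Let $m\ge1$ be the least integer with $m^{pd+1}\ge\sum_{k<N}|y(k)|^p$. If $m>N$, we are done. Otherwise, Jensen's inequality gives $\sum_{k<m}|y(k)|^2\le m^{2d+1}$, and (a) applies.

(c) Let $m\ge1$ be the least integer with $m^{2d+1}\ge\sum_{k\le N}|x(k)|^2$. If $m\le N$, then (a) on the last $m$ times gives $\tau(y(N))\le Cm$. Otherwise, (2.4) gives $\tau(y(N))\le\tau(y(0))+Cm$. Raise to the power $2d+1$ and sum over the blocks. ∎

## 3. Stationary solutions and stochastic dissipativity

The following two definitions are adapted from [17].

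**Definition 3.1.** An admissible solution $Z^s=(X^s,U^s)$ on $\mathbb N_0$ is a *stationary pair* if the law of $X^s(k)$, the law of $U^s(k)$, and the value $\ell^s:=\ell(Z^s(k))$ do not depend on $k$.

For affine $\varphi$, the third requirement follows from the first two.

**Definition 3.2.** The OCP is *strictly dissipative in $L^2$* at a stationary pair $Z^s$ if there are $\alpha\in\mathcal K_\infty$ and functions $\lambda(k,\cdot):L^2(\mathcal F_k)\to\mathbb R$, bounded below uniformly in $k$, such that
$$\ell(X,U)-\ell^s+\lambda(k,X)-\lambda(k+1,X^+)\ge\alpha\big(\mathbb E|X-X^s(k)|^2\big)\tag{3.1}$$
for all $k$ and all $(X,U)\in L^2(\mathcal F_k)$ with $U\in\mathbb U$ a.s. Here $X^+=AX+BU+w(k)$. The OCP is *dissipative* at $Z^s$ if this holds with $\alpha=0$.

We prepare the main theorem by a series of lemmas. The first makes the cost strongly convex, as in [6].

**Lemma 3.3.** *There are $S>0$ and $c_0>0$ such that*
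$$q(x,u):=|x|_{Q_1}^2+|u|_{R_1}^2+|x|_S^2-|Ax+Bu|_S^2\ge c_0(|x|^2+|u|^2).$$

*Proof.* By detectability there are $G$, $P>0$, and $\gamma\in(0,1)$ with $|(A-GQ_1^{1/2})x|_P\le\gamma|x|_P$. Young's inequality gives
$$|Ax+Bu|_P^2\le\gamma|x|_P^2+C\big(|x|_{Q_1}^2+|u|_{R_1}^2\big).$$
Take $S=P/(2C)$. ∎

Since $\varphi$ has an affine minorant, we can choose a constant so that $g:=q+\varphi+\text{const}$ satisfies $c|\zeta|^2\le g(\zeta)\le C(1+|\zeta|^2)$. With $H=\operatorname{diag}(Q_2,R_2)$, put
$$\hat\ell(Z):=\mathbb Eg(Z)+\mathbb E|Z-\mathbb EZ|_H^2=\ell(X,U)+\mathbb E|X|_S^2-\mathbb E|X^+|_S^2+\text{const}.\tag{3.2}$$
The equality uses that $w(k)$ is centered and independent of $\mathcal F_k$. The functional $\hat\ell(Z)-c_0\mathbb E|Z|^2$ is convex.

For an admissible solution $Z$ starting at time $k_0$, define its *projection*
$$Z^\flat(k):=\mathbb E[Z(k)\mid w(i),\,i\ge k_0]=\mathbb E[Z(k)\mid w(k_0),\dots,w(k-1)].$$
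It is admissible and starts at the deterministic state $\mathbb EX(k_0)$. Orthogonality and Jensen's inequality give
$$\hat\ell(Z^\flat(k))\le\hat\ell(Z(k))-c_0\mathbb E|Z(k)-Z^\flat(k)|^2.\tag{3.3}$$

The next two lemmas provide a comparison control. We include their proofs because we need the dependence on the initial state to be uniform in the noise intensity.

**Lemma 3.4.** *Let $J=\omega(I+\Lambda)$ on $\mathbb K^d$ with $|\omega|=1$, and let $\varepsilon>0$. There are a continuous function $\vartheta$ comparable to $\tau$, a Borel map $v:\mathbb K^d\to\mathbb K^d$ with $|v|\le\varepsilon$, and $c_\varepsilon>0$ with the following property. For every centered random vector $\xi$ with $\mathbb E\tau(\xi)^{2d+1}<\infty$ and all $y$,*
$$\mathbb E\,\vartheta(Jy+v(y)+\xi)^{2d+1}\le\vartheta(y)^{2d+1}-c_\varepsilon|y|^2+C_{\varepsilon,\xi}.$$

*Proof.* We suppress the dependence of constants on $\varepsilon$. Let $D=\operatorname{diag}(1,\dots,d)$, $\psi(s)=e^{-s\Lambda}e_1$, and $\Xi=\int_0^\infty e^{-s}\psi\psi^T\,ds>0$. Integration by parts and the identity $D\psi=\psi+s\psi'$ yield
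$$\Xi+\Lambda\Xi+\Xi\Lambda^T=e_1e_1^T,\qquad D\Xi+\Xi D=\int_0^\infty(1+s)e^{-s}\psi\psi^T\,ds>0.$$
Put $\chi=-\frac12e_1^T\Xi^{-1}$ and $\Lambda_\chi=\Lambda+e_1\chi$. Let $P$ be a multiple of $\Xi^{-1}$ so large that $|\chi\eta|\le\varepsilon$ whenever $|\eta|_P=1$. Then $P\Lambda_\chi+\Lambda_\chi^TP=-P$ and $PD+DP>0$.

For $y\neq0$, let $\vartheta(y)$ be the unique $t>0$ with $|t^{-D}y|_P=1$, and put $\vartheta(0)=0$. By the implicit function theorem, $\vartheta$ is smooth away from $0$. It satisfies $\vartheta(\omega t^Dy)=t\vartheta(y)$ and is comparable to $\tau$ by homogeneity. For $|\eta|_P=1$, implicit differentiation gives
$$\vartheta'(\eta)\Lambda_\chi\eta=-\frac1{\eta^*(PD+DP)\eta}\le-c.$$
With $p=2d+1$ and $F=\vartheta^p$, we have for all such $\eta$ and all $\nu$
$$F(\eta+\nu)\le1+F'(\eta)\nu+C\big(|\nu|^2+\tau(\nu)^p\big).$$
For $|\nu|_P\le1/2$ this is Taylor's formula. Otherwise it follows from $F(\eta+\nu)\le C(1+\tau(\nu)^p)$.

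Write $t=\vartheta(y)$ and $\eta=t^{-D}y$. Define $v(y)=\omega e_1\chi\eta$ and $v(0)=0$. Then
$$Jy+v(y)+\xi=\omega t^D(\eta+\nu),\qquad \nu=t^{-1}\Lambda_\chi\eta+\omega^{-1}t^{-D}\xi.$$
For $t\ge1$ we have $|\nu|\le(C+|\xi|)/t$ and $\tau(\nu)\le Ct^{-1/d}+\tau(\xi)/t$. Since $\xi$ is centered,
$$\mathbb EF(Jy+v(y)+\xi)\le t^p-ct^{p-1}+C_\xi t^{p-2}\le t^p-\tfrac c2t^{2d}+C_\xi.$$
For $t\le1$ the left side is at most $C_\xi$. Finally, $|y|^2\le C(1+t^{2d})$. ∎

**Lemma 3.5.** *Let $\mathbb E\Phi(w)<\infty$. For each $x\in\mathbb R^n$ and $\sigma\ge1$, the system with noise $\sigma w(k)$ has an admissible solution $Z^\sigma$ starting at $x$ such that*
$$\sum_{k<N}\mathbb E|Z^\sigma(k)|^2+\mathbb E\Phi(X^\sigma(N))\le C\Phi(x)+C_\sigma N\qquad(N\ge0),\tag{3.4}$$
*with $C$ independent of $\sigma$. Moreover, there are a constant $R$ independent of $x$ and an a.s. finite stopping time $T$ with*
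$$|X^1(T)|\le R,\qquad \mathbb E\sum_{k<T}\big(1+|Z^1(k)|^2\big)\le C\Phi(x).\tag{3.5}$$

*Proof.* Choose $K$ such that $A+BK$ is Schur stable, and a linear $K_0:\mathbb R^n\to L$ such that $A+BK_0$ is Schur stable on $\mathcal N$. Let $\iota$ be a linear right inverse of $\Pi$. Let $v$ act on each block as in Lemma 3.4. Define
$$Y^+=(A+BK_0)Y+\iota v(\Pi Y)+\sigma w,\qquad e^+=(A+BK)e-\iota v(\Pi Y),$$
with $Y(0)=x$ and $e(0)=0$. Then $X^\sigma=Y+e$ and $U^\sigma=K_0Y+Ke$ solve the system, and $|e|\le C\varepsilon$. Fix $\varepsilon$ so small that $Ke\in\mathbb U$. Then $U^\sigma\in L+\mathbb U=\mathbb U$.

Each $\Pi_bY$ follows the recursion of Lemma 3.4. The component $Y^\circ=Y-\iota\Pi Y\in\mathcal N$ follows a Schur stable recursion, driven by a linear function of $\Pi Y$ and by the noise. Let $P_0$ be a sufficiently small Lyapunov matrix for this recursion, and put
$$\Psi(Y)=1+\sum_b\vartheta_b(\Pi_bY)^{2d_b+1}+|Y^\circ|_{P_0}^2.$$
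Then $\Psi$ is comparable to $\Phi$, and
$$\mathbb E[\Psi(Y(k+1))\mid\mathcal F_k]\le\Psi(Y(k))-c|Y(k)|^2+C_\sigma,$$
where $\Psi$ and $c$ do not depend on $\sigma$. Summation gives (3.4).

For $\sigma=1$, let $T$ be the first time at which $c|Y|^2\le2C_\sigma+2$. Before $T$, the drift of $\Psi$ is at most $-1-\frac c2|Y|^2$. Optional stopping gives (3.5). ∎

We now construct the stationary pair. To handle the covariance terms, put $g_a(\zeta)=g(\zeta)+|H^{1/2}\zeta-a|^2$ for $a\in\mathbb R^{n+l}$. Then
$$\mathbb Eg_a(Z)=\hat\ell(Z)+|H^{1/2}\mathbb EZ-a|^2.\tag{3.6}$$

**Lemma 3.6.** *Let $\mathbb E\Phi(w)<\infty$. There are a vector $a$, a number $r\ge0$, and a convex function $h$ with $0\le h\le C\Phi$ such that*
$$r+h(x)=\min_{u\in\mathbb U}\big\{g_a(x,u)+\mathbb Eh(Ax+Bu+w)\big\},\tag{3.7}$$
*and the following statements hold.*

*(a) The minimizer $\pi(x)$ is unique and continuous in $x$.*

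*(b) The time-averaged laws of the closed loop $U=\pi(X)$, $X(0)=0$, have a weak limit point $\varrho$ such that the closed loop with $X(0)\sim\varrho$ is a stationary pair $Z^s_\star$.*

*(c) This pair minimizes $\hat\ell$ among all stationary pairs, $\hat\ell(Z^s_\star(k))=r$, and $a=H^{1/2}\mathbb EZ^s_\star(k)$.*

*Proof.* First fix any $a$, and let constants depend on it. We use the following observation twice. Suppose that convex functions $0\le f_i\le C\Phi$ converge pointwise. Then $\mathbb Ef_i(\cdot+w)$ converges by dominated convergence, and locally uniformly by convexity. Since $g_a$ is coercive, the limit commutes with the minimum in (3.7).

For $\beta\in(0,1)$, iterate the map
$$V\mapsto\min_{u\in\mathbb U}\{g_a(x,u)+\beta\,\mathbb EV(Ax+Bu+w)\}$$
starting from $V=0$. The iterates are convex and increasing. Their limit $V_\beta$ satisfies
$$\mathbb EV_\beta(X(0))\le\sum_{k\ge0}\beta^k\,\mathbb Eg_a(Z(k))\tag{3.8}$$
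for every admissible $Z$. By (3.4), $V_\beta\le C(\Phi+(1-\beta)^{-1})$, so $V_\beta$ is a fixed point.

Since $V_\beta(x)\ge c|x|^2$, it has a minimizer $x_\beta$. Put $h_\beta=V_\beta-V_\beta(x_\beta)$ and $r^\beta=(1-\beta)V_\beta(x_\beta)\le C$. Then
$$r^\beta+h_\beta(x)=\min_{u\in\mathbb U}\{g_a(x,u)+\beta\,\mathbb Eh_\beta(Ax+Bu+w)\}.$$
At $x=x_\beta$ this shows $|x_\beta|\le C$. Next apply it along $Z^1$ up to time $T\wedge N$. By (3.4), $\beta^N\mathbb Eh_\beta(X^1(N))\to0$ as $N\to\infty$. Thus (3.5) yields
$$h_\beta(x)\le C\Phi(x)+s_\beta,\qquad s_\beta:=\max_{|y|\le R}h_\beta(y).$$
For $|y|\le R$, convexity and $h_\beta(x_\beta)=0$ give
$$h_\beta(y)\le\tfrac12h_\beta(2y-x_\beta)\le C+\tfrac12s_\beta.$$
Hence $s_\beta\le C$, and $h_\beta\le C\Phi$ uniformly in $\beta$. Along a sequence $\beta\to1$, the convex functions $h_\beta$ converge locally uniformly and $r^\beta$ converges to some $r_a$. This gives (3.7) with $r=r_a$.

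The expression minimized in (3.7) is jointly continuous, strictly convex in $u$, and at least $c|u|^2$. This proves (a). Along the closed loop,
$$\sum_{k<j}\mathbb Eg_a(Z(k))+\mathbb Eh(X(j))=\mathbb Eh(X(0))+jr_a.\tag{3.9}$$
For $X(0)=0$, the time-averaged laws are therefore tight. Any limit point $\varrho$ is invariant because $\pi$ is continuous, and it satisfies $\int g_a(x,\pi(x))\,d\varrho\le r_a$. This gives a stationary pair $Z^a$ with $\mathbb Eg_a(Z^a)\le r_a$, and proves (b).

Conversely, (3.8) gives $\mathbb Eg_a(Z^s)\ge r^\beta$ for every stationary pair $Z^s$. Thus
$$r_a=\min_{Z^s}\big\{\hat\ell(Z^s)+|H^{1/2}\mathbb EZ^s-a|^2\big\},$$
and the minimum is attained at $Z^a$. In particular, $r_a-|a|^2$ is finite and concave in $a$, hence continuous. Also $r_a\ge c|a|^2$ with $c$ independent of $a$. So we may choose $a$ to minimize $r_a$. For every stationary pair $Z^s$,
$$\hat\ell(Z^a)+|H^{1/2}\mathbb EZ^a-a|^2=r_a\le r_{H^{1/2}\mathbb EZ^s}\le\hat\ell(Z^s).$$
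This includes $Z^s=Z^a$, so (c) holds for $Z^s_\star:=Z^a$. ∎

From now on $a,r,h,\pi$ are fixed. So far we only know that $X^s_\star(k)\in L^2$, whereas we need $\mathbb Eh(X^s_\star(k))<\infty$. The key is estimate (3.11) below, which controls the optimal closed loop by its mean.

**Lemma 3.7.** *Assume (M). Let $X(\cdot)$ be the closed loop started at $x\in\mathbb R^n$, and let $\bar x(k)=\mathbb EX(k)$. For all integers $1\le j\le T$ and all $\eta\in(0,1)$,*
$$\sum_{k<j}\mathbb E|X(k)|^2+\mathbb E\Phi(X(j))\le C(\Phi(x)+j),\tag{3.10}$$
$$\mathbb E\Phi(X(j))\le C\Phi(\bar x(j))+C\eta\,\Phi(x)+C_\eta\, j,\tag{3.11}$$
$$\mathbb E\Gamma(X(j))\le\sum_{b:\ \tau_b(x)>T}\tau_b(x)^{2d_b+2}+CT\,\mathbb E\Phi(X(j))+C\Phi(x).\tag{3.12}$$

*Proof.* By (3.9), $\sum_{k<m}|\bar x(k)|^2\le C(h(x)+m)$ for all $m\ge1$. The right side is at most $m^{2d_b+1}$ for $m=\lceil C'(1+h(x))^{1/(2d_b+1)}\rceil$ with $C'$ large. Lemma 2.4(a) then gives $\tau_b(x)\le Cm$. Together with the case $m=1$, this shows $\Phi\le C(1+h)$. Now (3.10) follows from (3.9).

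For (3.11), put $\bar z=\mathbb EZ$ and consider $Z'=(1-\eta)\bar z+\eta Z^{1/\eta}$, with $Z^{1/\eta}$ from Lemma 3.5. This is an admissible solution from $x$ for the original noise $w$. By (3.7), convexity, nonnegativity of $g_a$ and $h$, and (3.4),
$$h(x)+jr\le\sum_{k<j}\mathbb Eg_a(Z'(k))+\mathbb Eh(X'(j))\le\sum_{k<j}g_a(\bar z(k))+h(\bar x(j))+C\eta\Phi(x)+C_\eta j.$$
By Jensen's inequality and (3.9),
$$\sum_{k<j}g_a(\bar z(k))\le h(x)+jr-\mathbb Eh(X(j)).$$
Hence $\mathbb Eh(X(j))\le h(\bar x(j))+C\eta\Phi(x)+C_\eta j$. Since $1+h$ and $\Phi$ are comparable, this proves (3.11).

For (3.12), fix $b$ and put $p=2d_b+2$, $t=\tau_b(x)$, and $t'=\tau_b(X(j))$. By (2.4), the increments of $\tau_b(X(k))$ are bounded above by the i.i.d. variables $\xi_k=C+\tau_b(w(k))\in L^p$. Let $\bar\xi=\mathbb E\xi_0+1$, and define
$$O_0=0,\qquad O_{k+1}=\max\{O_k+\xi_k-\bar\xi,\,0\}.$$
As $p$ is even, the binomial theorem gives, for $s\ge0$,
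$$\mathbb E\max\{s+\xi_0-\bar\xi,0\}^p\le s^p-ps^{p-1}+C(1+s^{p-2})\le s^p+C.$$
Thus $O:=O_T$ satisfies $\mathbb EO^p\le CT$ and $t'\le t+\bar\xi T+O$.

If $t\le T$, then $t'^p\le C(T+O)t'^{p-1}$. In every case, convexity gives $t'^p\le t^p+C(T+O)t'^{p-1}$. Furthermore,
$$O\,t'^{p-1}\le T\,t'^{p-1}+C\,\mathbf 1_{\{O>T\}}\big(O\,t^{p-1}+O^p\big),\qquad \mathbb E[O\,\mathbf 1_{\{O>T\}}]\le T^{1-p}\,\mathbb EO^p\le C.$$
Take expectations, use $\Phi\ge1$, and sum over $b$. ∎

**Lemma 3.8.** *If (M) holds, then $\mathbb E\Phi(X^s_\star(k))=\int\Phi\,d\varrho<\infty$.*

*Proof.* We may assume that there is a critical block. We show that for every $x$ there is $j\ge1$ such that the closed loop from $x$ satisfies
$$\mathbb E\Gamma(X(j))+c\sum_{k<j}\mathbb E\Phi(X(k))\le\Gamma(x)+C(1+|x|^2).\tag{3.13}$$
Blocks of different sizes evolve on different time scales, so we first select one size. Write $\Phi=\Phi(x)$, $\Phi_d=\sum_{b:\,d_b=d}\tau_b(x)^{2d+1}$, and $d_*=\max_bd_b$.

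*Step 1: one size.* Fix $d\in\{1,\dots,d_*\}$ and $\kappa>0$. We find $\kappa'=\kappa'(d,\kappa)>0$ such that (3.13) holds, with $c$ depending on $\kappa$, whenever $\Phi$ is sufficiently large and
$$\Phi_d\ge\kappa\Phi,\qquad \sum_{i<d}\Phi_i\le\kappa'\Phi.$$

By (3.10), there is $C_1\ge1$ with $\sum_{k\le T}|\bar x(k)|^2\le C_1\Phi$ whenever $T\le\Phi$. For $\gamma\in(0,1)$ to be chosen, set
$$\kappa'=\eta=\gamma^{2d+1},\qquad t=\Phi^{1/(2d+1)},\qquad m=\lceil\gamma t\rceil,\qquad T=m\lceil C_1/\eta\rceil.$$
Constants denoted by $C$ will not depend on $\gamma$. If $\Phi$ is large, depending on $\gamma$, then $m\le2\gamma t$ and $t\le T\le C\gamma^{-2d}t\le\Phi$.

Split $\{1,\dots,T\}$ into windows of length $m$. On one of them, $\sum|\bar x(k)|^2\le\eta\Phi\le m^{2d+1}$. Let $j$ be its first point. Then $|\bar x(j)|^2\le\eta\Phi$, and the blocks are estimated as follows.

- If $d_b\ge d$, apply Lemma 2.4(a) to the first $\lceil m^{(2d+1)/(2d_b+1)}\rceil\le m$ points of the window. This gives $\tau_b(\bar x(j))^{2d_b+1}\le Cm^{2d+1}\le C\eta\Phi$.
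- If $d_b<d$, then (2.4) gives $\tau_b(\bar x(j))^{2d_b+1}\le C(\kappa'\Phi+T^{2d-1})$.

By (3.11), for large $\Phi$,
$$\mathbb E\Phi(X(j))\le C\eta\Phi+CT^{2d-1}+C_\eta T\le C\gamma^{2d+1}\Phi.$$
The blocks of size $d$ satisfy $\tau_b(x)\le t\le T$, so they do not appear in the first sum of (3.12). Since $\Phi_d\ge\kappa\Phi$, they contribute at least $c_\kappa t\Phi$ to $\Gamma(x)$. Therefore
$$\mathbb E\Gamma(X(j))\le\Gamma(x)-c_\kappa t\Phi+C\gamma\,t\Phi+C\Phi.$$
Fix $\gamma$ with $C\gamma\le c_\kappa/4$. For large $\Phi$, the right side is at most $\Gamma(x)-\frac12c_\kappa t\Phi$. On the other hand, (3.10) gives $\sum_{k<j}\mathbb E\Phi(X(k))\le CT\Phi\le C_\gamma t\Phi$. This proves the claim of Step 1.

*Step 2: selection of the size.* Define
$$\kappa_{d_*}=\frac1{2d_*},\qquad \kappa_{d-1}=\min\Big\{\kappa_d,\ \frac{\kappa'(d,\kappa_d)}{d_*}\Big\}.$$
If $\Phi_d\ge\kappa_d\Phi$ for some $d$, take the smallest such $d$. Then $\sum_{i<d}\Phi_i\le\kappa'(d,\kappa_d)\Phi$, so Step 1 applies unless $\Phi\le C$. If there is no such $d$, then $\Phi\le2(1+|x|^2)$.

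Thus every $x$ not covered by Step 1 satisfies $\Phi(x)\le C(1+|x|^2)$. For these $x$, (3.13) with $j=1$ follows from (3.10) and (3.12) with $T=1$.

*Step 3: iteration.* Let $j(x)$ be the least $j$ satisfying (3.13). This is a Borel function. Start the closed loop at $0$, and define stopping times $\sigma_0=0$ and $\sigma_{i+1}=\sigma_i+j(X(\sigma_i))$. Apply (3.13) conditionally at time $\sigma_i$ on the event $\{\sigma_i<N\}$, and sum over $i$. The terms with $\Gamma\ge0$ telescope, and (3.10) gives
$$c\sum_{k<N}\mathbb E\Phi(X(k))\le C\sum_{k<N}\mathbb E\big(1+|X(k)|^2\big)\le CN.$$
Since $\Phi$ is continuous and nonnegative, this bound passes to the weak limit $\varrho$ of the time averages. ∎

**Lemma 3.9.** *If (M) holds, there is $C_2$ such that every admissible solution on every interval $\{k_0,\dots,k_1\}$ satisfies*
$$\sum_{k=k_0}^{k_1-1}\big(\hat\ell(Z(k))-r\big)\ge\frac{c_0}2\sum_{k=k_0}^{k_1-1}\mathbb E|Z(k)-Z^s_\star(k)|^2-C_2.\tag{3.14}$$

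*Proof.* Put $\Delta=Z-Z^s_\star$, with state component $\Delta_X$. With sums over $k_0\le k<k_1$, define
$$s=\sum\mathbb E|\Delta(k)|^2,\qquad f(\theta)=\sum\big(\hat\ell(Z^s_\star(k)+\theta\Delta(k))-r\big),\qquad \theta\in[0,1].$$
All solutions $Z^s_\star+\theta\Delta$ are admissible. Since $f(0)=0$ and $f(\theta)-c_0\theta^2s$ is convex,
$$f(1)\ge\frac{f(\theta)}\theta+c_0(1-\theta)s\qquad(0<\theta\le1).\tag{3.15}$$

We first prove that $f(1)\ge-C$ for all admissible solutions. Deleting initial steps with $\hat\ell\ge r$ does not increase $f(1)$. So we may assume $k_1>k_0$ and $\hat\ell(Z(k_0))<r$, which gives $|\mathbb EX(k_0)|\le C$. By (3.3), we may further replace $Z$ by its projection. Then $X(k_0)$ is deterministic and bounded by $C$.

Lemma 3.8 now gives $\mathbb E\Phi(\Delta_X(k_0))\le C$. Since $|\Delta_X(k_1)|\le C|\Delta(k_1-1)|$, Lemma 2.4(c) gives $\mathbb E\Phi(\Delta_X(k_1))\le C(1+s)$. By (2.5) and Lemma 3.8,
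$$\mathbb Eh\big(X^s_\star(k_1)+\theta\Delta_X(k_1)\big)\le C(1+\theta^2s).$$
Apply (3.7) along $Z^s_\star+\theta\Delta$. Using $h\ge0$, (3.6), and Lemma 3.6(c), we get
$$f(\theta)+\theta^2\sum|\mathbb E\Delta(k)|_H^2\ge-C(1+\theta^2s).$$
Thus $f(\theta)\ge-C_3(1+\theta^2s)$ for a constant $C_3$. The choice $\theta=c_0/(c_0+C_3)$ in (3.15) cancels $s$ and gives $f(1)\ge-C$.

Now let $Z$ be arbitrary. The bound just proved, applied to $(Z+Z^s_\star)/2$, says that $f(1/2)\ge-C$. Then (3.15) with $\theta=1/2$ gives (3.14). ∎

The last lemma provides the converse.

**Lemma 3.10.** *Let $Z^s$ be any stationary pair and let $Z^\flat$ be its projection. If $\inf_N\sum_{k<N}(\ell(Z^\flat(k))-\ell^s)>-\infty$, then (M) holds.*

*Proof.* Fix a critical block $b$ and put $d=d_b$. The process $X^\flat$ is bounded in $L^2$. Hence (3.2), (3.3), and the hypothesis give
$$\sum_{k\ge0}\mathbb E|X^s(k)-X^\flat(k)|^2<\infty.$$
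Apply Lemma 2.4(b) with $p=2$ to $X^s-X^\flat$ and let $N\to\infty$. As $X^\flat(0)$ is deterministic, we obtain $\mathbb E\tau_b(X^s(0))^{2d+1}<\infty$. By stationarity, $\Pi_bX^s(k)$ is bounded in $L^p$ for $p=2+1/d$.

For $k>i$, put
$$Y_i(k)=\mathbb E[X^s(k)\mid\mathcal F_{i+1}]-\mathbb E[X^s(k)\mid\mathcal F_i].$$
For fixed $i$, this is a noise-free path starting at $Y_i(i+1)=w(i)$. For fixed $k$, it is a martingale difference sequence. Burkholder's inequality [3] bounds the $L^p$ norm of the square function of a martingale by a constant times that of its terminal value, for $1<p<\infty$. Since $p\ge2$,
$$\sum_{i<k}\mathbb E|\Pi_bY_i(k)|^p\le\mathbb E\Big(\sum_{i<k}|\Pi_bY_i(k)|^2\Big)^{p/2}\le C\,\mathbb E|\Pi_bX^s(k)|^p=:C'.$$
Summing over $k=1,\dots,2N$, we find some $i<N$ with $\mathbb E\sum_{k=i+1}^{i+N}|\Pi_bY_i(k)|^p\le2C'$. Because $pd+1=2d+2$, Lemma 2.4(b) gives
$$\mathbb E\min\{\tau_b(w),N\}^{2d+2}\le C(1+2C').$$
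Let $N\to\infty$. ∎

We can now prove the main result.

**Theorem 3.11.** *Under Assumption 2.2, the following statements are equivalent for the OCP (2.3).*

1. *The noise satisfies (M).*
2. *The OCP is strictly dissipative in $L^2$ at some stationary pair.*
3. *The OCP is dissipative at some stationary pair.*

*In this case one may take the pair $Z^s_\star$ of Lemma 3.6, which is generated by a continuous feedback. Inequality (3.1) then holds with the right-hand side*
$$\frac{c_0}2\,\mathbb E\big[|X-X^s_\star(k)|^2+|U-U^s_\star(k)|^2\big]$$
*and with a storage function of the form*
$$\lambda(k,X)=\mathbb E|X-x^s|_S^2+\lambda_0(k,X),\qquad S>0,\qquad 0\le\lambda_0\le C_2.$$

*Proof.* Assume (M), and recall that $x^s=0$ in our coordinates. Define
$$\lambda_0(k,X)=\sup\ \sum_{i=k}^{k_1-1}\Big(r-\hat\ell(Z(i))+\frac{c_0}2\,\mathbb E|Z(i)-Z^s_\star(i)|^2\Big).$$
The supremum is over all $k_1\ge k$ and all admissible solutions with $X(k)=X$. The empty sum and Lemma 3.9 give $0\le\lambda_0\le C_2$. Prescribing the first control gives, for $Z=(X,U)$,
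$$\lambda_0(k,X)\ge r-\hat\ell(Z)+\frac{c_0}2\,\mathbb E|Z-Z^s_\star(k)|^2+\lambda_0(k+1,X^+).$$
By (3.2) and stationarity,
$$\hat\ell(Z)-r=\ell(Z)-\ell(Z^s_\star(k))+\mathbb E|X|_S^2-\mathbb E|X^+|_S^2.$$
This proves statement 2 in the asserted form, with $\alpha(s)=c_0s/2$.

Statement 2 clearly implies statement 3. If statement 3 holds at $Z^s$, sum the dissipation inequality along the projection $Z^\flat$ of $Z^s$. This gives
$$\sum_{k<N}\big(\ell(Z^\flat(k))-\ell^s\big)\ge\inf\lambda-\lambda(0,X^\flat(0))$$
for all $N$, and Lemma 3.10 yields (M). ∎

**Remark 3.12.** Condition (A3) cannot simply be dropped. Let $\mathbb U$ be compact, let $v^*A=\omega v^*$ with $|\omega|>1$, and suppose that $v^*w$ is unbounded. Along any admissible solution, $y_k=\mathbb E[v^*X(k)\mid\mathcal F_1]$ satisfies $|y_{k+1}|\ge|\omega||y_k|-C$ for $k\ge1$, and $y_1$ is unbounded. Hence $|y_k|\to\infty$ with positive probability, and no stationary pair exists.

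In particular, assume only (A1) and (A2), let $\mathbb U$ be compact, and let $w$ be Gaussian with positive definite covariance. Then strict dissipativity holds if and only if the spectral radius of $A$ is at most one.

## 4. Stochastic turnpike properties

Write $\ell^s_\star=\ell(Z^s_\star(k))$. The first theorem bounds the total deviation from the stationary pair.

**Theorem 4.1.** *Let Assumption 2.2 and (M) hold, and let $\delta>0$. Every admissible solution with $J_N(X_0,U)\le N\ell^s_\star+\delta$ satisfies*
$$\mathbb E\sum_{k<N}|Z(k)-Z^s_\star(k)|^2\le C\big(1+\delta+\mathbb E|X_0|^2\big).\tag{4.1}$$
*If $\mathbb E\Phi(X_0)<\infty$, then for every $N$ the optimal solution satisfies the hypothesis with $\delta=C\,\mathbb E\Phi(X_0)$.*

*Proof.* Summing the dissipation inequality of Theorem 3.11 gives (4.1).

An optimal solution exists because $J_N$ is continuous and strongly convex on a nonempty closed convex set of $L^2$ controls. We compare it with the closed loop $U=\pi(X)$ from $X_0$. By (3.6) and (3.9), the closed loop satisfies $\sum_{k<N}(\hat\ell(Z(k))-r)\le\mathbb Eh(X_0)$ for all $N$. Then (3.14) gives $\sup_k\mathbb E|X(k)|^2\le C\,\mathbb E\Phi(X_0)$. By (3.2),
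$$J_N(X_0,U)-N\ell^s_\star\le\mathbb Eh(X_0)+\mathbb E|X(N)|_S^2\le C\,\mathbb E\Phi(X_0).\qquad∎$$

In particular, the expected number of times at which a sample path is farther than $\varepsilon$ from the stationary path is at most $\varepsilon^{-2}$ times the right side of (4.1).

Following [16, 17], we consider four ways to measure distance:

- the $L^2$ distance $(\mathbb E|X-Y|^2)^{1/2}$;
- the Ky Fan distance $\inf\{\varepsilon>0:\mathbb P(|X-Y|>\varepsilon)\le\varepsilon\}$;
- the Wasserstein distance of order two between the laws of $X$ and $Y$;
- the distance of the expectations, $|\mathbb EX-\mathbb EY|$.

**Definition 4.2.** Let $\operatorname{dist}$ be one of these distances. The OCP has the *turnpike property with respect to* $\operatorname{dist}$ at a stationary pair $Z^s$ if for all $X_0\in L^2(\mathcal F_0)$ and $\delta,\varepsilon>0$ there is $M\in\mathbb N$ such that
$$\#\{k<N:\operatorname{dist}(X(k),X^s(k))>\varepsilon\}<M$$
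for all $N$ and all admissible solutions with $J_N(X_0,U)\le N\ell^s+\delta$.

As in [17], the definition concerns all these *near-stationary* solutions, not only the optimal ones.

**Theorem 4.3.** *Let Assumption 2.2 hold, and let $\operatorname{dist}$ be any of the four distances. The OCP has the turnpike property with respect to $\operatorname{dist}$ at some stationary pair if and only if (M) holds. Hence each of the four turnpike properties is equivalent to strict dissipativity in $L^2$ at some stationary pair.*

*Proof.* Each distance is uniformly small when the $L^2$ distance is small. So (M) implies the turnpike property by (4.1).

For the converse, we may assume that there is a critical block. Then $B\ne0$ by stabilizability, and there is $u'\in\mathbb U$ with $Bu'\neq0$. Put
$$\varepsilon=\tfrac13\min\Big\{1,\frac{|Bu'|}{1+\|A\|}\Big\}.$$
Let $Z^\flat$ be the projection of $Z^s$. Take $M$ from Definition 4.2 for $X_0=X^\flat(0)$, $\delta=1$, and this $\varepsilon$.

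Given $N$, follow $Z^\flat$ for $N$ steps. Then continue for $4M$ steps, once with the constant control $u'$ and once with the constant control $0$. The difference $e(k)$ of the two states is deterministic and satisfies $e(k+1)-Ae(k)=Bu'$ for $k\ge N$. Hence $|e|\ge3\varepsilon$ at one of any two consecutive times, and so at $2M$ or more of the times $N,\dots,N+4M-1$.

All four distances satisfy the triangle inequality, and $\operatorname{dist}(X,X+e)\ge\min\{1,|e|\}$ for deterministic $e$. Thus one of the two continuations has distance greater than $\varepsilon$ from $X^s$ at $M$ or more times. Its total cost must therefore exceed $(N+4M)\ell^s+1$.

Since $X^\flat(N)$ is bounded in $L^2$, the cost of the last $4M$ steps is bounded independently of $N$. Hence $\sum_{k<N}(\ell(Z^\flat(k))-\ell^s)$ is bounded below, and Lemma 3.10 gives (M). ∎

## 5. Optimal stationarity

The construction of $Z^s_\star$ involved subsequences. As in [17, Section 5], dissipativity shows that the resulting distributions do not depend on these choices.

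**Theorem 5.1.** *Let Assumption 2.2 and (M) hold. Then $Z^s_\star$ minimizes $\ell$ among all stationary pairs, and so does every stationary pair at which the OCP is dissipative. Every minimizing stationary pair $Z^s$ satisfies*
$$\sum_{k\ge0}\mathbb E|Z^s(k)-Z^s_\star(k)|^2\le\frac{2C_2}{c_0}.$$
*In particular, it has the same state and control distributions as $Z^s_\star$, and $Z^s(k)-Z^s_\star(k)\to0$ almost surely.*

*Proof.* On stationary pairs, $\ell$ and $\hat\ell$ differ by a constant. So $Z^s_\star$ is a minimizer by Lemma 3.6(c). If the OCP is dissipative at $Z^s$, summing along $Z^s_\star$ shows that $N(\ell^s_\star-\ell^s)$ is bounded below. Hence $\ell^s\le\ell^s_\star$.

For a minimizer, the left side of (3.14) vanishes, which gives the stated bound. The bound implies convergence to zero in $L^2$ and almost surely. Since the distributions are constant in time, they coincide. ∎

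## 6. Examples

**Example 6.1 (saturated integrator).** Let $X^+=X+U+W$ with $W$ centered, $\mathbb U=[-1,1]$, and $\ell=\mathbb E[X^2+U^2]$. There is one critical block, of size one. Strict dissipativity and each of the four turnpike properties therefore hold if and only if $\mathbb EW^4<\infty$.

Let $W$ have Student's distribution with four degrees of freedom. Then $\mathbb E|W|^3<\infty$, so Lemma 3.6 provides an optimal stationary pair. The noise-free constrained problem is strictly dissipative with storage function zero, and the noisy unconstrained problem is strictly dissipative by [17]. Nevertheless, $\mathbb EW^4=\infty$, so the noisy constrained problem is not dissipative at any stationary pair.

**Example 6.2 (double integrator with fuel cost).** Let
$$X_1^+=X_1+U+W_1,\qquad X_2^+=X_2+X_1+W_2,\qquad |U|\le\bar u,$$
with centered noise and $\bar u>0$. Take $\ell=\mathbb E[X_2^2+U^2+|U|]+\gamma\operatorname{Var}X_2$ with $\gamma\ge0$. There is one critical block, of size two. Strict dissipativity holds if and only if
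$$\mathbb E|W_1|^6<\infty\qquad\text{and}\qquad\mathbb E|W_2|^3<\infty.$$
The condition does not depend on $\bar u$ or $\gamma$.

## 7. Conclusion and outlook

Under Assumption 2.2, strict mean-square dissipativity survives hard input constraints and additional convex costs exactly when the noise satisfies (M). In this class it is equivalent to dissipativity and to each of four turnpike properties of near-stationary solutions.

Our results do not cover state constraints, exponentially unstable modes with bounded inputs and bounded noise, or one-sided inputs acting on unit-circle modes, which violate (A4). It also remains open how closely the exactly optimal trajectories follow the stationary pair when $\mathbb E\Phi(w)<\infty$ but (M) fails.
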